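# On the Number of Local Minima of Sparse Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning can create bad local minima in a linear network, and experiments have suggested that $d$ hidden neurons allow at most $d$ local minima. We ask what really controls this number, and find that no function of the width bounds it. For the squared loss we prove: 1) with two hidden neurons and two outputs, the largest number of valleys at one loss level is exactly the smaller fan-in, and eight weights suffice for three strict local minima; 2) if the first layer has fan-in $p$ and the later masks are fixed, the largest number of valleys is $\Theta(p^e)$, where $e$ counts the independent angles between the output vectors of the first-layer neurons; 3) for two layers and input correlation at most $\rho\le 1/2$, the largest number of valleys of relative depth $\delta$ is $\Theta(\min\{p,\,1+\log(1/\delta)/\log(1/\rho)\}^e)$. Thus arbitrarily weak correlation can create the worst possible order of minima, but only a few of them can be deep.

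## 1 Introduction

Removing weights is a standard way to make a neural network cheaper (Han et al., 2015), but a network with a fixed sparse mask is often hard to train (Evci et al., 2019). Linear networks isolate the role of the mask. A dense linear network has no bad local minimum under mild conditions (Baldi & Hornik, 1989; Kawaguchi, 2016), so any bad minimum that appears after pruning is caused by the pruning.

The manuscript *On the Landscape of Sparse Linear Networks*, which we call SLN, shows that a sparse first layer is harmless when the output is scalar, or when different neurons read orthogonal features. For correlated features it finds bad minima with an alternating SVD algorithm. It observes at most two local minima for two hidden neurons and at most $d$ for $d$ neurons, and leaves this pattern as future work.

In the non-overlapping two-neuron examples of SLN, the width, the fan-in and the output dimension all equal two, so their effects cannot be told apart. We therefore ask: *if everything above the first layer is fixed, how complicated can the landscape become as each neuron reads more inputs?* Our contributions are as follows.

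- First, for two neurons and two outputs, a sublevel set has at most $p$ valleys, where $p$ is the smaller fan-in. For non-overlapping filters, almost every input matrix with enough samples attains this bound for suitable labels. The largest number of strict local minima lies between $2p-1$ and $4p-2$. In particular, the pattern observed in SLN fails for its own eight-weight network.

- Second, for every mask of the later layers we determine the exact order of growth, $\Theta(p^e)$. For two layers with a dense second layer, $e=d-1$ when there are two outputs, and $e=d(d-1)/2$ when there are at least $d$ outputs.

- Third, we determine the order of the number of valleys of a given depth on well-conditioned data. It has a polylogarithmic bound that does not involve the fan-in.

Section 2 treats two neurons, Section 3 treats arbitrary two-layer masks, and Section 4 treats deep networks. Some proofs are deferred to the Appendix.

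### 1.1 Related Work

**Sparse linear networks.** Dense linear networks have no spurious valleys (Venturi et al., 2019). SLN and Lin et al. (2022) give sufficient conditions for a sparse network to remain benign, together with counterexamples. Le et al. (2023) do the same for matrix factorization with fixed support, and prove that problem NP-hard. The two-neuron model is a reduced-rank regression with two sets of regressors (Velu, 1991). These landscape results concern the existence of bad minima. We know of no earlier matching upper and lower bounds on their number.

**Counting minima.** Trager et al. (2020) and Bharadwaj & Hoşten (2023) study critical points of dense linear networks algebraically. Ottaviani et al. (2014) count complex critical points of weighted low-rank approximation, and exhibit a $3\times3$ instance with seven local minima. Complex counts give upper bounds, but do not say how many critical points can be real minima. Auer et al. (1996) multiply local minima by adding one-variable losses, an idea that we also use.

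**Tools.** Eliminating the first layer is variable projection (Golub & Pereyra, 1973). Locating the level crossings of an eigenvalue by a determinant is familiar from control theory (Boyd & Balakrishnan, 1990). Our general upper bound rests on theorems of Hardt (1980) and Barone & Basu (2012).

## 2 Landscape of Two-Neuron Sparse Linear Networks

### 2.1 Preliminaries and Notation

The notation here applies to any width $d$. Let $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$. Neuron $j$ reads $p_j$ columns of $X$, which form the matrix $X_j$, and we call $p_j$ its *fan-in*. It writes to a nonempty set of outputs $O_j\subseteq[d_y]$. The loss is

$$L(W,A)=\frac12\Big\|Y-\sum_{j=1}^d X_jw_ja_j^T\Big\|_F^2,\qquad w_j\in\mathbb R^{p_j},\quad a_j\in\mathbb R^{O_j}\subseteq\mathbb R^{d_y}.\tag{1}$$

Rescaling $(w_j,a_j)$ to $(\lambda w_j,a_j/\lambda)$ does not change $L$, and our counts disregard this symmetry.

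- A *valley at level $c$* is a connected component of $\{L<c\}$, together with its images under the sign changes $(w_j,a_j)\mapsto(-w_j,-a_j)$. Any two valleys, at any levels, are nested or disjoint.
- A valley $V$ at level $c$ is *spurious* if $\inf_VL>\inf L$. It is *$\delta$-deep* if $c-\inf_VL>\delta\|Y\|_F^2$.
- A *strict local minimum* is a strict local minimizer of $L$ on the set where all $\|a_j\|=1$, counted up to sign changes. By rescaling, it is also a local minimizer of (1).

Let $\mathcal S$ be the product of the unit spheres of the spaces $\mathbb R^{O_j}$, and let $\mathcal M$ be the product of the corresponding projective spaces. The *reduced loss* $\ell(A)=\min_WL(W,A)$ is an upper semicontinuous function on $\mathcal M$. We call an instance *regular* if $[X_1,\dots,X_d]$ has full column rank. In particular, its filters do not overlap.

**Lemma 1** *(a) The valleys at level $c$ correspond bijectively to the components of $\{\ell<c\}$, preserving inclusions and infima. (b) Finitely many distinct strict local minima always lie in pairwise disjoint valleys. (c) In a regular instance, the strict local minima of $L$ correspond bijectively to those of $\ell$.*

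The proof is in Appendix A.1. Let the columns of $U_j$ be an orthonormal basis of the column space of $X_j$. Put

$$U=[U_1,\dots,U_d],\qquad U^TU=I+\Delta,\qquad \rho(X)=\|\Delta\|_2 .$$

The orthogonal case of SLN is $\rho(X)=0$. For $A\in\mathcal S$, write $t_{ij}=a_i^Ta_j$ and $T(A)=(t_{ij})_{i<j}$. Let $\Delta_T$ be $\Delta$ with its block $(i,j)$ multiplied by $t_{ij}$. Finally, let $B_j=U_j^TY$ and $B=\operatorname{diag}(B_1,\dots,B_d)$, and stack the $a_j$ into one vector $a$.

**Lemma 2** *(a) If $U^TU\succ0$, then $I+\Delta_T\succ0$, $\|\Delta_T\|_2\le\rho(X)$, and*

$$\ell(A)=\tfrac12\|Y\|_F^2-\tfrac12\,a^TB^T(I+\Delta_T)^{-1}Ba.\tag{2}$$

*(b) For any instance there are regular instances, with the same fan-ins and output sets, whose reduced losses satisfy $\ell_\varepsilon\ge\ell$ and $\ell_\varepsilon\to\ell$ pointwise as $\varepsilon\downarrow0$.*

Proof: (a) We have $\Delta_T=V^T(\Delta\otimes I)V$ for the isometry $V=\operatorname{diag}(I\otimes a_j)$. This gives the first two claims. Writing $X_jw_j=U_jv_j$ and stacking the $v_j$, we get

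$$L=\tfrac12\|Y\|_F^2-v^TBa+\tfrac12v^T(I+\Delta_T)v.$$

Minimizing over $v$ gives (2).

(b) Give each neuron its own copy of its inputs. Append the rows $\sqrt\varepsilon I$ to $[X_1,\dots,X_d]$ and zero rows to $Y$. The new instance is regular, and for $A\in\mathcal S$ its loss is $L+\frac\varepsilon2\sum_j\|w_j\|^2$. □

By (b), any $N$ pairwise disjoint components of sublevel sets of $\ell$ contain $N$ such components for $\ell_\varepsilon$, at the same levels, once $\varepsilon$ is small. Upper bounds on the number of valleys therefore need only be proved for regular instances.

### 2.2 The Exact Number of Valleys

For the rest of Section 2, $d=d_y=2$, the second layer is dense, and $1\le p=p_1\le p_2$. In a regular instance we choose the bases so that

$$D:=U_1^TU_2=[\operatorname{diag}(\sigma_1,\dots,\sigma_p),\,0],\qquad 0\le\sigma_k<1.$$

The $\sigma_k$ are the canonical correlations between the two groups of inputs.

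**Theorem 1** *(a) For any first-layer mask and any data, every level has at most $p$ valleys. (b) For every regular $X$ with distinct canonical correlations, there are labels $Y$ and a level with exactly $p$ valleys, of which $p-1$ are spurious.*

Proof of (a): We may assume that the instance is regular. Let $J$ be the rotation by $\pi/2$, and parametrize $\mathcal M$ by

$$a_2=u,\qquad a_1=\cos\varphi\,u+\sin\varphi\,Ju,\qquad \varphi\in\mathbb R/\pi\mathbb Z,\quad u\in\mathbb{RP}^1.$$

A Schur complement in (2) gives $2\ell=\|Y\|_F^2-u^TM(\varphi)u$, where

$$\begin{aligned}M&=B_2^TB_2+K^T\Lambda^{-1}K,\\ K&=\cos\varphi\,(B_1-DB_2)+\sin\varphi\,B_1J,\\ \Lambda&=\operatorname{diag}\big((1-\sigma_k^2)\cos^2\varphi+\sin^2\varphi\big)_{k\le p}.\end{aligned}$$

Let $\lambda(\varphi)$ be the larger eigenvalue of $M(\varphi)$, and put $\gamma=\|Y\|_F^2-2c$. For fixed $\varphi$, the set $\{u\in\mathbb{RP}^1:u^TMu>\gamma\}$ is connected or empty. Hence the valleys at level $c$ correspond to the components of $\{\lambda>\gamma\}$.

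Consider

$$\Phi(\varphi,\gamma)=\det\begin{pmatrix}\gamma I-B_2^TB_2&K^T\\K&\Lambda\end{pmatrix}=\det\Lambda\cdot\det(\gamma I-M).\tag{3}$$

This is a homogeneous form of degree $2p$ in $(\cos\varphi,\sin\varphi)$, because scaling this pair scales the last $p$ rows and the last $p$ columns.

Suppose that $\{\lambda>\gamma\}$ has at least $N\ge2$ components, and choose $N$ of them. Each is an open arc with $\lambda=\gamma$ at its ends. Choose $\gamma'>\gamma$ below the maximum of $\lambda$ on each of these arcs, and different from the eigenvalues of $M(0)$. Then $\Phi(\cdot,\gamma')$ is a nonzero form with at least two zeros in each arc. Thus $2N\le2p$. □

For part (b) we use labels with a mirror symmetry. Any columns of $U_2$ beyond the first $p$ are orthogonal to $U_1$ and to the labels that we choose, so we discard them. Put $s_k=\sqrt{(1-\sigma_k)/(1+\sigma_k)}$.

**Lemma 3** *Let $Y=U_1Z_1+U_2Z_2$, where the $k$-th rows of $Z_1$ and $Z_2$ are $(\zeta_k,\xi_k)$ and $(\zeta_k,-\xi_k)$. If $a_1$ and $a_2$ have polar angles $\theta+\psi$ and $\theta-\psi$, and $x=\cot\psi\in\mathbb R\cup\{\infty\}$, then*

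$$\ell=\cos^2\theta\,f(x)+\sin^2\theta\,f(-1/x),\qquad f(x)=\sum_{k=1}^p(1-\sigma_k)\frac{(\zeta_k-\xi_kx)^2}{x^2+s_k^2}.\tag{4}$$

*If the $\sigma_k$ are distinct, then up to an additive constant $f$ can be any function $P(x)/\prod_k(x^2+s_k^2)$ with $\deg P\le2p$.*

Proof: The loss is a sum over $k$, so we fix $k$ and drop the index. If $r_1,r_2$ are the corresponding rows of the residuals $Z_j-v_ja_j^T$, the summand is

$$\tfrac12\|r_1\|^2+\tfrac12\|r_2\|^2+\sigma\langle r_1,r_2\rangle=(1+\sigma)\Big\|\frac{r_1+r_2}2\Big\|^2+(1-\sigma)\Big\|\frac{r_1-r_2}2\Big\|^2 .$$

Write the two first-layer coefficients as $\mu+\nu$ and $\mu-\nu$. In the frame rotated by $\theta$, the summand becomes

$$\begin{aligned}&(1+\sigma)(\zeta\cos\theta-\mu\cos\psi)^2+(1-\sigma)(\xi\cos\theta-\mu\sin\psi)^2\\ +{}&(1+\sigma)(\zeta\sin\theta+\nu\sin\psi)^2+(1-\sigma)(\xi\sin\theta-\nu\cos\psi)^2 .\end{aligned}$$

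Minimizing the first line over $\mu$ and the second over $\nu$ gives (4). Next,

$$\frac{(\zeta-\xi x)^2}{x^2+s^2}=\xi^2+\frac{(\zeta^2-\xi^2s^2)-2\zeta\xi x}{x^2+s^2}.$$

The last numerator can be any real affine function, since $(\zeta+i\xi s)^2$ can be any complex number. Partial fractions finish the proof. □

Proof of Theorem 1(b): Choose $0<x_1<\dots<x_p$ and $P=\prod_k(x-x_k)^2$. The pairs $(\theta,\psi)$ and $(\theta+\pi/2,\psi+\pi/2)$ describe the same point of $\mathcal M$. By (4), $\ell$ therefore has exactly $p$ global minimizers, given by $\theta=0$ and $x=x_k$. They lie in different valleys at a level slightly above the minimum.

Now add $\varepsilon(x-x_1)^2$ to $P$. For small $\varepsilon>0$ some level still has $p$ valleys, but only $x_1$ gives a global minimizer. □

### 2.3 The Number of Strict Local Minima

Minima at different heights need not occupy different valleys at a common level, so there can be more than $p$ of them.

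**Theorem 2** *There are never more than $4p-2$ strict local minima, and some regular instance has at least $2p-1$.*

The proof is in Appendix A.2. The lower bound uses the following consequence of (4): a strict local minimizer $x$ of $f$ with $f(x)<f(-1/x)$ gives a strict local minimum at $\theta=0$.

**Three minima with eight weights.** In the format of Table 1 of SLN, take

$$Z_1=\begin{pmatrix}1&2\\1&45\end{pmatrix},\qquad Z_2=\begin{pmatrix}1&-2\\1&-45\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&0.999\end{pmatrix}.$$

Then $f=f_1+f_2$, where

$$f_1(x)=\frac{(1-2x)^2}{1+x^2},\qquad f_2(x)=\frac{1.999\,(1-45x)^2}{1+1999x^2}.$$

Table 1: Values of $f$, rounded to two decimals.

| $x$ | $-1$ | $-0.1$ | $-0.02$ | $0.02$ | $0.2$ | $0.4$ | $1$ |
|---|---|---|---|---|---|---|---|
| $f(x)$ | 6.61 | 4.31 | 5.09 | 0.93 | 1.93 | 1.84 | 2.44 |

So $f$ has local minimizers in $(-1,-0.02)$, $(-0.02,0.2)$ and $(0.2,1)$, with values below $4.32$, $0.94$ and $1.85$. They are strict because $f$ is rational and nonconstant.

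For $|x|\le1$ we have $f_2(-1/x)\ge1.999\cdot44^2/2000>1.93$. Hence the last two minimizers satisfy $f(x)<f(-1/x)$. At the first one, $f_2(x)\ge1.999$, so $f_1(x)<2.33$. Since $f_1(-1/x)=5-f_1(x)$, we get $f(-1/x)>4.6>f(x)$.

The network therefore has three strict local minima. The first and third are spurious, because $f_2>1.5$ on their intervals. All three are fixed points of the alternating SVD algorithm of SLN, since a locally optimal rank-one approximation is globally optimal.

## 3 Local Minima of General Two-Layer Sparse Networks

We now fix $d$, $d_y$ and arbitrary output sets $O_1,\dots,O_d$. Constants depend only on these unless we say otherwise. In (2), the degree in $T$ grows with the fan-in, while the remaining dependence on $A$ is quadratic. This leads us to define the *angle dimension*

$$e=\dim\mathcal T,\qquad\mathcal T=T(\mathcal S).$$

Equivalently, $e$ is the largest rank of the differential of $T$ on $\mathcal S$.

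For a dense second layer, put $r=\min\{d,d_y\}$. The fibers of $T$ are orbits of the orthogonal group, of generic dimension $rd_y-r(r+1)/2$. Subtracting this from $\dim\mathcal S=d(d_y-1)$ gives

$$e=\tfrac12(r-1)(2d-r).\tag{5}$$

### 3.1 Bounding and Building Valleys

The first lemma says that only the angle directions contribute to the growth. Its proof is in Appendix B.

**Lemma 4** *Let $h(A)=c_0-a^TQ(T)a$ be invariant under sign changes. Suppose that $Q$ is a matrix polynomial of degree at most $k$ divided by a polynomial of degree at most $k$ with no zero on $\mathcal T$, where $k\ge1$. Let $V_i$ be a component of $\{\ell<c_i\}$ for $i\le N$, with the $V_i$ pairwise disjoint. If $h\ge\ell$ everywhere and $h<c_i$ somewhere in each $V_i$, then $N\le Ck^e$.*

For lower bounds we add instances. Place their input matrices block-diagonally, stack their labels, and let each neuron read its inputs from both. The reduced losses, the fan-ins and the values of $\|Y\|_F^2$ then add, while $\rho(X)$ is the larger of the two values. Regularity is preserved. A neuron may have no inputs in a summand.

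**Lemma 5** *There is $\eta\in(0,1]$ with the following property. For all $k\ge1$ and $0<\rho\le1/2$, some regular instance has fan-ins at most $(d-1)d_y(2k+1)$, satisfies*

$$\rho(X)\le\rho,\qquad\|Y\|_F^2\le3ed_y(3/\rho)^{4k},$$

*and has $k^e$ global minimizers of $\ell$ in different components of $\{\ell<\min\ell+b\}$, where $b=(\eta/12)^{2k}$.*

Proof: The case $e=0$ is trivial, so assume $e\ge1$.

*One correlated pair.* Fix $i\ne j$ and $0<\sigma\le1/2$. Give each of these two neurons $d_y$ orthonormal inputs, with $U_i^TU_j=\sigma I$. Take $Y$ in their span with $B_i=\beta I$ and $B_j=\beta'I$. By (2), writing $t=t_{ij}$,

$$\ell=\text{const}-\frac{\beta^2+\beta'^2-2\beta\beta'\sigma t^2}{2(1-\sigma^2t^2)},\qquad\|Y\|_F^2=d_y\frac{\beta^2+\beta'^2-2\beta\beta'\sigma}{1-\sigma^2}.$$

Given $\gamma\le0$, take $\beta=\sqrt{-2\gamma}$ and $\beta'=0$. Given $\gamma>0$, take $\beta=\beta'=\sqrt{\gamma\sigma/(1-\sigma)}$. In both cases

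$$\ell=\text{const}+\frac{\gamma}{1-\sigma^2t_{ij}^2},\qquad\|Y\|_F^2\le3d_y|\gamma|,\qquad\rho(X)=\sigma.\tag{6}$$

*One angle.* Consider an interval $[z_0,z_0+\eta]\subseteq[0,1]$. Its *wells* are the points $z_s=z_0+(s-\frac12)\eta/k$ for $1\le s\le k$. Its *walls* are the points $z_0+s\eta/k$ for $1\le s<k$. Put $\sigma_l^2=\rho^2l/(2k+1)$ for $1\le l\le2k+1$, and define

$$F(z)=\frac{\prod_{s=1}^k(z-z_s)^2}{\prod_l(1-\sigma_l^2z)}=\sum_l\frac{\gamma_l}{1-\sigma_l^2z},\qquad\gamma_l=\frac{\prod_{s=1}^k(1-\sigma_l^2z_s)^2}{\prod_{l'\ne l}(\sigma_l^2-\sigma_{l'}^2)}.\tag{7}$$

Adding $2k+1$ instances of (6) realizes $F(t_{ij}^2)$ up to a constant. The inequality $m!\ge(m/3)^m$ gives

$$\sum_l|\gamma_l|\le\Big(\frac{2k+1}{\rho^2}\Big)^{2k}\frac{2^{2k}}{(2k)!}\le(3/\rho)^{4k}.$$

On $[0,1]$, the function $F$ is nonnegative and vanishes at the wells. At the $s$-th wall,

$$\sqrt F\ge\Big(\frac\eta{2k}\Big)^ks!\,(k-s)!\ge\Big(\frac\eta{4k}\Big)^kk!\ge\Big(\frac\eta{12}\Big)^k .$$

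*All angles.* Choose a set $G$ of $e$ pairs such that the differentials of the $t_{ij}$, $(i,j)\in G$, are independent at some point. The image of $(t_{ij})_G$ then has nonempty interior, and so does the image of $(t_{ij}^2)_G$. Fix a cube of side $\eta$ in the latter. Apply (7) to each of its sides and add the instances. This gives

$$\ell=c_0+\sum_{(i,j)\in G}F_{ij}(t_{ij}^2).\tag{8}$$

Each of the $k^e$ combinations of wells is attained, and gives a global minimizer. On $\{\ell<c_0+b\}$, none of these $t_{ij}^2$ equals one of its walls. Hence different combinations lie in different components. □

We also use a *private block* for neuron $j$. It has $d_y$ samples, input matrix $I$ read only by neuron $j$, and labels $H_j^{1/2}$ for some $H_j\succeq0$. Its reduced loss is $\frac12\operatorname{tr}H_j-\frac12a_j^TH_ja_j$. After one private block per neuron is added to the instance of Lemma 5, all fan-ins lie between $1$ and $3dd_yk$.

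### 3.2 Arbitrary Data

**Theorem 3** *(a) For any first-layer mask with fan-ins at most $p$ and any data, there are at most $Cp^e$ pairwise disjoint valleys, and hence at most $Cp^e$ strict local minima.*

*(b) Let $p\ge3dd_y$ and $\rho>0$. Some regular instance with fan-ins at most $p$ and $\rho(X)\le\rho$ has at least $\lfloor p/(3dd_y)\rfloor^e$ valleys at one level. Each contains a strict local minimum that survives small perturbations of the data, and at most one of these valleys is not spurious.*

Proof: (a) Given finitely many pairwise disjoint valleys, apply Lemma 4 with $h=\ell_\varepsilon$ for small $\varepsilon$. By (2) and Cramer's rule, we may take $k=dp$. The claim about minima follows from Lemma 1(b).

(b) We may assume $\rho\le1/2$. Let $\ell_0$ be the reduced loss from Lemma 5 with $k=\lfloor p/(3dd_y)\rfloor$, and add private blocks. Up to a constant, the reduced loss becomes

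$$\ell_H=\ell_0-\frac12\sum_ja_j^TH_ja_j.$$

For small $H=(H_j)$ we have $|\ell_H-\ell_0|<b/2$. Then the $k^e$ points of Lemma 5 lie in different components of $\{\ell_H<\min\ell_0+b/2\}$.

The map $A\mapsto(a_ja_j^T)_j$ embeds $\mathcal M$ in a vector space. Adding almost any linear function to a smooth function on an embedded manifold makes all its critical points nondegenerate (Guillemin & Pollack, 1974, §1.7). Moreover, $\min_A\ell_H$ is concave in $H$, so it is differentiable almost everywhere. Every minimizer supplies the supergradient $-\frac12(a_ja_j^T)_j$. Thus the minimizer is unique for almost every $H$.

Choose small $H_j\succ0$ with both properties. Every valley then contains a nondegenerate local minimum, and only one valley contains the global minimum. Nondegenerate minima persist because $\ell$ depends smoothly on regular data. □

For $d_y=2$ and a dense second layer, the order is $p^{d-1}$. For $d_y\ge d$ it is $p^{d(d-1)/2}$, so further outputs do not raise the exponent. The case $e=0$ gives a dichotomy.

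**Corollary 1** *If some neuron with at least two outputs shares an output with another neuron, then the largest number of spurious strict local minima is $\Omega(p)$ as $p\to\infty$. Otherwise, every local minimum is global, for every first-layer mask and all data.*

Proof: In the first case some $t_{ij}$ varies along a circle in $\mathcal S$, so $e\ge1$. In the second case the loss is a sum of independent terms over disjoint groups of outputs. Each nonconstant term has a single output or a single neuron. The former has no bad local minimum by Theorem 1 of SLN, which states this for two layers, scalar output and any mask. The latter is an unweighted rank-one approximation problem in the coordinates $U_j$, whose local minima are global (Baldi & Hornik, 1989; Zhu et al., 2018). □

### 3.3 Well-Conditioned Data

Theorem 3(b) holds for every $\rho>0$, whereas SLN shows that orthogonal data with a dense second layer give no bad minima. Measuring the depth of the valleys reconciles these facts.

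**Theorem 4** *Fix $\rho_0\in(0,1)$, and let $p\ge1$, $0<\rho\le\rho_0$ and $0<\delta<1$. Over all instances with fan-ins at most $p$ and $\rho(X)\le\rho$, the largest number of pairwise disjoint $\delta$-deep valleys is*

$$\Theta\left(\min\Big\{p,\;1+\frac{\log(1/\delta)}{\log(1/\rho)}\Big\}^{e}\right).$$

*The constants depend only on $\rho_0$ and the second-layer mask.*

Proof: For the upper bound, replace $(I+\Delta_T)^{-1}$ in (2) by $\sum_{i<k}(-\Delta_T)^i$, and call the result $h_k$. It is invariant under sign changes. Since $\|Ba\|^2\le d\|Y\|_F^2$,

$$|h_k-\ell|\le\frac{d\rho^k}{2(1-\rho_0)}\|Y\|_F^2 .$$

The right side is at most $\frac\delta2\|Y\|_F^2$ for some $k=O(1+\log(1/\delta)/\log(1/\rho))$. Then $h=h_k+\frac\delta2\|Y\|_F^2$ satisfies $\ell\le h\le\ell+\delta\|Y\|_F^2$. Every $\delta$-deep valley at level $c$ contains a point with $h<c$, so Lemma 4 gives the bound $Ck^e$. Theorem 3(a) gives the bound $Cp^e$.

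For the lower bound we may assume $\rho\le1/2$, at the cost of constants depending on $\rho_0$. Use Lemma 5 with private blocks $H_j=0$. There is a constant $C_1$ such that

$$(\eta/12)^{2k}>\rho^{C_1k}\cdot3ed_y(3/\rho)^{4k}\qquad\text{for all }k\ge1,\ \rho\le1/2.$$

Hence the $k^e$ valleys are $\rho^{C_1k}$-deep. Take

$$k=\Big\lfloor\min\Big\{\frac p{3dd_y},\ \frac{\log(1/\delta)}{C_1\log(1/\rho)}\Big\}\Big\rfloor .$$

If $k\ge1$, this proves the claim. If $k=0$, the claimed order is constant, and a single valley at a high level suffices. □

## 4 Local Minima of Deep Sparse Linear Networks

Replace $A$ by a product $A(\theta)=W^{(2)}\cdots W^{(h)}$ with fixed, arbitrary masks, where $\theta$ collects the free weights. Assume that each of the $d$ first-layer neurons has a path to an output. The set $\Omega$ of parameters for which all rows of $A(\theta)$ are nonzero is then open and dense.

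Let $T(\theta)$ consist of the inner products of the normalized rows, and put $e=\dim T(\Omega)$. If the later layers are dense, $A(\theta)$ ranges over all matrices of rank at most $r$, where $r$ is the smallest hidden or output width. In that case $e$ is again given by (5).

**Theorem 5** *For any first-layer mask with fan-ins at most $p$ and any data, each set $\{L<c\}$ has at most $Cp^e$ components, where $C$ depends only on the later masks. Conversely, for $p\ge3dd_y$ and any $\rho>0$, some such instance with $\rho(X)\le\rho$ has a sublevel set with at least $\lfloor p/(3dd_y)\rfloor^e$ components that contain local minima with pairwise different losses.*

The proof is in Appendix C. Depth therefore affects the exponent only through the angles that the later layers can produce.

## 5 Discussion

The number of valleys of a sparse linear network has two separate sources. The first layer supplies the fan-in, which limits how often the loss can oscillate along one angle. The later layers determine how many angles vary independently. For well-conditioned inputs and a prescribed depth, a logarithm of the inverse depth takes the place of the fan-in.

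Three points remain open. For two neurons we have the exact number of valleys, but the number of strict local minima only within a factor of two. The constants in our general upper bounds are not explicit, so the orders are sharp only when the later layers are fixed. Finally, all our counts are worst-case counts, and do not say how likely gradient descent is to reach a given minimum.

## References

Anonymous (SLN). On the landscape of sparse linear networks. Manuscript under double-blind review.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, 1996.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete & Computational Geometry*, 47:577–597, 2012.

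A. Bharadwaj and S. Hoşten. Complex critical points of deep linear neural networks. *arXiv:2301.12651*, 2023.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

S. Boyd and V. Balakrishnan. A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. *Systems & Control Letters*, 15:1–7, 1990.

U. Evci, F. Pedregosa, A. Gomez, and E. Elsen. The difficulty of training sparse neural networks. *arXiv:1906.10732*, 2019.

G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10:413–432, 1973.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

S. Han, J. Pool, J. Tran, and W. Dally. Learning both weights and connections for efficient neural network. In *Advances in Neural Information Processing Systems*, 2015.

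R. M. Hardt. Semi-algebraic local-triviality in semi-algebraic mappings. *American Journal of Mathematics*, 102:291–302, 1980.

K. Kawaguchi. Deep learning without poor local minima. In *Advances in Neural Information Processing Systems*, 2016.

Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 44, 2023.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. *Artificial Intelligence*, 309, 2022.

G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. In *International Conference on Learning Representations*, 2020.

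R. P. Velu. Reduced rank models with two sets of regressors. *Applied Statistics*, 40:159–170, 1991.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

Z. Zhu, D. Soudry, Y. C. Eldar, and M. B. Wakin. The global optimization geometry of shallow linear neural networks. *arXiv:1805.04938*, 2018.

## A Missing Proofs for Section 2

### A.1 Proof of Lemma 1

Proof: (a) Let $E=\{L<c\}$, and let $E^\circ$ be its dense open subset on which all $a_j\ne0$. The natural map $\pi:E^\circ\to\{\ell<c\}$ is continuous, open and onto. Its fibers are connected modulo sign changes, because $L$ is convex in $W$. So the components of $E^\circ$ modulo signs correspond to those of $\{\ell<c\}$.

Every point of $E\setminus E^\circ$ has a neighborhood in $E$ that is a product of small balls. The image under $\pi$ of its intersection with $E^\circ$ is connected, since a punctured ball around $a_j=0$ maps onto the whole projective space. Hence adding these points merges no two classes. Inclusions are clearly preserved, and infima are preserved by density.

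(b) At a strict local minimum, the Hessian of the convex quadratic $L(\cdot,A)$ is positive definite. Thus the optimal $W$ is unique and continuous for nearby $A$. It follows that $\ell$ is continuous near $A$ and has a strict local minimum there. Distinct strict local minima give distinct points of $\mathcal M$.

Choose disjoint small closed balls around these points. For each ball, choose a level between the value of $\ell$ at the center and its minimum on the boundary. The component through the center stays inside the ball, and (a) applies.

(c) In a regular instance, the optimal $W$ is unique and continuous on all of $\mathcal S$. □

### A.2 Proof of Theorem 2

Proof: *Upper bound.* By Lemmas 1 and 2, it suffices to bound the number $N\ge2$ of pairwise disjoint valleys in a regular instance. As in the proof of Theorem 1(a), they correspond to arcs that are components of sets $\{\lambda>\gamma_i\}$. These arcs are disjoint, since a common angle and its top eigenvector would give a common point of two valleys. Thus $\lambda$ has a local maximum in each arc and a local minimum between consecutive maxima.

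At any of these $2N$ points $\varphi_0$, the form $\Phi(\cdot,\lambda(\varphi_0))$ from (3) has a double zero. Indeed, if the eigenvalue is simple, then it is smooth and has zero derivative. If it is double, then both eigenvalues differ from $\lambda(\varphi_0)$ by $O(|\varphi-\varphi_0|)$.

Write $(x,y)$ for the homogeneous variables $(\cos\varphi,\sin\varphi)$. The partial derivatives $\Phi_x$ and $\Phi_y$ are quadratics in $\gamma$, with coefficients of degree $2p-1$. Their resultant in $\gamma$ is a form of degree $8p-4$ that vanishes at the $2N$ points. If it is nonzero, then $N\le4p-2$.

If it vanishes identically, $\Phi_x$ and $\Phi_y$ have a common irreducible factor $\Psi$ of positive degree in $\gamma$. By Euler's identity, $\Psi$ divides $\Phi$. There are two cases.

- If $\Psi^2$ divides $\Phi$, the two eigenvalues coincide, and $\lambda=\frac12\operatorname{tr}M$.
- Otherwise $\Psi$ divides $\Psi_x$ and $\Psi_y$, so it depends only on $\gamma$. Then $M$ has a constant eigenvalue $\gamma_0$, and $\lambda=\max\{\gamma_0,\operatorname{tr}M-\gamma_0\}$. The $N$ maxima all exceed $\gamma_0$.

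In both cases the $N$ maxima are critical points of the nonconstant function $\operatorname{tr}M$. This is a ratio of two forms of degree $2p$, so it has at most $4p-2$ critical points.

*Lower bound.* We construct by induction a function

$$R(x)=\sum_{k=1}^p\frac{\alpha_k+\beta_kx}{x^2+\tau_k^2}$$

with distinct $\tau_k>0$, such that $R(0)<0$, $R'(0)<0$, and $R$ has $2p-1$ local minima with negative values. For $p=1$, take $R=-(1+x)/(1+x^2)$.

Given $R$, choose $x_0>0$ such that $R<0$ and $R'<0$ on $[-x_0,x_0]$. Put

$$R_\tau(x)=R(x)-\frac{\tau x}{x^2+\tau^2}.$$

As $\tau\downarrow0$, $R_\tau\to R$ uniformly outside $[-x_0,x_0]$, so the old minima persist. The values of $R_\tau$ at $-x_0,\ -\sqrt\tau,\ -\tau,\ \tau,\ \sqrt\tau$ tend to

$$R(-x_0),\quad R(0),\quad R(0)+\tfrac12,\quad R(0)-\tfrac12,\quad R(0).$$

Since $R(-x_0)>R(0)$, there are new minima with negative values in $(-x_0,-\tau)$ and $(-\tau,\sqrt\tau)$. Also $R_\tau(0)<0$ and $R_\tau'(0)<0$. This completes the induction.

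For small $\varepsilon>0$, choose the $\sigma_k$ so that $s_k=\varepsilon\tau_k$. By Lemma 3 we can realize $f(x)=\text{const}+R(x/\varepsilon)$. At each of the $2p-1$ minimizers $x_i$ of $R$, we have $R(x_i)<0$, while $R(-1/(\varepsilon^2x_i))\to0$ as $\varepsilon\to0$. Hence $f(x)<f(-1/x)$ at $x=\varepsilon x_i$ for small $\varepsilon$. By (4), these points give $2p-1$ distinct strict local minima. □

## B Missing Proofs for Section 3

We use two published results.

**Semialgebraic triviality** (Hardt, 1980; Bochnak et al., 1998, Theorem 9.3.2). Let $\pi:Z\to\mathbb R^m$ be a continuous semialgebraic map. Then $\mathbb R^m$ has a finite semialgebraic partition into sets $J_s$ such that $\pi^{-1}(J_s)$ is homeomorphic, over $J_s$, to $J_s\times F_s$ for some semialgebraic set $F_s$.

**Sign conditions on a variety** (Barone & Basu, 2012, Theorem 1.1). Fix a real algebraic set of dimension $e$ and an integer $s$. For any $s$ polynomials of degree at most $k$, the realizations of all their sign conditions on this set have $O(k^e)$ connected components in total.

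**Lemma 6** *Let $\Omega$ be a semialgebraic set, let $T:\Omega\to\mathbb R^m$ be a continuous semialgebraic map whose image $\mathcal T$ has dimension $e$, and let $Z\subseteq\Omega\times\mathbb R^{m'}$ be semialgebraic. There is a constant $C$ with the following property. If $R=(P_1/q,\dots,P_{m'}/q)$, where all the polynomials have degree at most $k\ge1$ and $q$ has no zero on $\mathcal T$, then*

$$Z_R=\{\theta\in\Omega:(\theta,R(T(\theta)))\in Z\}$$

*has at most $Ck^e$ connected components.*

Proof: Apply semialgebraic triviality to $\pi(\theta,v)=(T(\theta),v)$ on $Z$. The resulting sets $J_s$ and $F_s$ do not depend on $R$.

Let $\Gamma$ be the graph of $R$ over $\mathcal T$. Then $Z_R$ is homeomorphic to $\pi^{-1}(\Gamma)$, which is a union of sets homeomorphic to $(\Gamma\cap J_s)\times F_s$. Each $F_s$ has a fixed finite number of components.

The set $\Gamma\cap J_s$ is homeomorphic to $\{t\in\mathcal T:(t,R(t))\in J_s\}$. Substitute $R$ into a fixed quantifier-free description of $J_s$, and clear denominators with even powers of $q$. Together with a fixed description of $\mathcal T$, this presents the set as a union of realizations of sign conditions on the Zariski closure of $\mathcal T$. That closure has dimension $e$. The number of polynomials is bounded, and their degrees are $O(k)$. Hence the set has $O(k^e)$ components, and summing over $s$ proves the claim. □

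Proof of Lemma 4: By the chain rule, whether $A\in\mathcal S$ is a critical point of $h$ is a fixed polynomial condition on $A$, on $Q(T(A))$, and on the first derivatives of $Q$ at $T(A)$. Apply Lemma 6 with $\Omega=\mathcal S$ and $R=(Q,\nabla Q)$, whose degrees are at most $2k$. The critical set of $h$ has $O(k^e)$ components in $\mathcal S$, and therefore also in $\mathcal M$.

Since $h\ge\ell$, each $V_i$ contains a whole component $V_i'$ of $\{h<c_i\}$. We have $h=c_i$ on the boundary of $V_i'$, so $h$ attains its minimum over the compact closure at a critical point inside $V_i'$. By Sard's theorem, $h$ is constant on each connected component of its critical set. The critical component through this point therefore lies in $V_i'$. The $V_i$ are disjoint, so these $N$ critical components are distinct. □

## C Missing Proofs for Section 4

Proof of Theorem 5: For $\theta\in\Omega$, let $\ell(\theta)$ be the reduced loss for a dense second layer, evaluated at the normalized rows of $A(\theta)$.

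*Upper bound.* Every component of the open set $\{L<c\}$ meets $\{\theta\in\Omega\}$, and $L$ is convex in $W$. So the number of components is at most that of $\{\theta\in\Omega:\ell(\theta)<c\}$. By Lemma 2(b), we may assume that the instance is regular. By (2), the last set then has the form $Z_R$ of Lemma 6, with a fixed $Z$ and

$$R(T)=\big(B^T(I+\Delta_T)^{-1}B,\ \|Y\|_F^2-2c\big).$$

The degrees are at most $dp$, which gives the bound.

*Lower bound.* Assume $\rho\le1/2$, and put $k=\lfloor p/(3dd_y)\rfloor$. The map $T$ is smooth on $\Omega$ and has maximal rank $e$. Hence the construction (8) applies without change.

Perturb the numerator of each $F_{ij}$ by a small polynomial of degree at most $2k-1$. The result is still realized by (6). By Hermite interpolation, we can keep every well a nondegenerate local minimum while prescribing its small value. Choose these values so that the $k^e$ sums are distinct, and so that the total perturbation is less than $b/2$ in absolute value. Write the resulting loss as $\ell_0=c_0+\sum_G\widetilde F_{ij}(t_{ij}^2)$. Parameters that realize different combinations of wells lie in different components of $\{\theta\in\Omega:\ell_0<c_0+b/2\}$.

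It remains to exclude paths through a vanishing row. Add private blocks with $H_j=\kappa I$, where $\kappa>\max\{0,\,2c_0+b\}$. On $\Omega$ they add the constant $c_1=d\kappa(d_y-1)/2$ to the reduced loss. Outside $\Omega$ they alone force $L\ge c_1+\kappa/2$. Hence $\{L<c_1+c_0+b/2\}$ lies over $\Omega$ and has at least $k^e$ components.

Finally, let $\theta$ realize a combination of wells, and let $W$ be optimal for $\theta$. For all $\theta'$ near $\theta$ and all $W'$,

$$L(W',\theta')\ge\ell(\theta')\ge\ell(\theta)=L(W,\theta).$$

These $k^e$ points are therefore local minima. They lie in different components and have pairwise different losses. □
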